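# Proper losses for interval-censored failure time data from case-cohort studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Interval-censored data are usually stored as one interval per subject, and in a case-cohort study covariates are added for only part of the cohort. Models for such data are fitted by weighted likelihood but are often compared by an imputed Brier score. We ask which losses are proper, that is, minimized in expectation by the true model, when the law of the examination times is unknown. With two or more examinations whose dates may vary, we show that the inverse probability weighted log-likelihood is the only one, up to a covariate weight and terms that cancel when expected losses are compared. No smoothness or locality of the loss is assumed. We then regard the observable intervals as the edges of a finite graph and determine all proper scores for every such graph. The logarithmic score is unique exactly when the graph, with its two ends joined, is 3-connected. A bounded strictly proper score exists exactly when the graph is series-parallel. Uniqueness is also stable: among bounded scores that are nearly proper, the clipped log-likelihood separates false models from true ones best, with the exact asymptotic constant. Finally, we show that for rare events the imputed Brier score can prefer a model with all covariate effects reversed to the truth.

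## 1 Introduction

When subjects are examined only periodically, a failure time is known to lie between the last negative examination and the first positive one. We call this interval the *bracket*. Under conditionally independent examination times, the likelihood for the failure time involves nothing else, so the remaining examination times are commonly discarded (Sun, 2006).

The case-cohort design of Prentice (1986) reduces the data further, by measuring covariates only for a random subcohort and for the cases. Zhou, Zhou and Cai (2017) analyzed interval-censored data from this design by inverse probability weighting. Xiao and Long (2025) extended that approach to transformation models in which a neural network represents the covariate effect. They fit their model by the weighted log-likelihood of the brackets. On real data they compare it with competitors by an integrated Brier score, in which each model imputes the unobserved survival status itself, as in Tsouprou (2015). This raises a question. Once the data have been reduced to brackets, is there any criterion besides the likelihood that is guaranteed to favor the true model?

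For complete data there are many, since every concave function generates a proper scoring rule (Savage, 1971; Gneiting and Raftery, 2007). The logarithmic score is singled out only by further axioms, such as locality (Shuford, Albert and Massengill, 1966; Bernardo, 1979) or a data processing property (Jiao et al., 2015). Dawid, Lauritzen and Parry (2012) used graphs to describe a weaker, but still assumed, form of locality.

Under right censoring there are still many proper scores. Dawid and Musio (2014) describe a family of hazard-based scores that need no knowledge of the censoring law. Rindt et al. (2022) showed that the censored log-likelihood is proper and that several popular criteria are not. Yanagisawa (2023) obtained Brier-type scores that are proper when their imputation weights come from the true distribution, and Jonkers et al. (2026) found in simulations that taking these weights from the forecast can reverse rankings. For interval censoring, propriety of the log-likelihood follows from the Gibbs inequality; see also Yanagisawa and Akiyama (2026). These studies examine particular scores. We know of no published description of all proper scores for interval-censored data.

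In this paper, we give such a description. We first prove that the weighted log-likelihood is essentially the only proper loss. This holds for any fixed number $k\ge2$ of examinations with variable dates, for examination laws known up to an arbitrarily small perturbation, and for baseline families with only two parameters. We then explain the contrast with right censoring by a classification that covers every finite graph of brackets. Lastly, we determine how much can be gained by allowing a score to be slightly improper.

Section 2 introduces the data and the notion of a proper loss. Section 3 states the main theorems, and Section 4 illustrates them on common follow-up schemes. Section 5 treats the imputed Brier score, and Section 6 discusses the scope of the results. The Appendix contains the proofs.

## 2 Model, Data and Losses

Let $T$ be a failure time and $Z$ a covariate vector. A subject is examined according to a *schedule* $U=(U_1,\ldots,U_K)$, where $0=U_0<U_1<\cdots<U_K<U_{K+1}=\infty$. The schedule is independent of $T$ given $Z$. The bracket $I=(L,R]$ is the interval $(U_{k-1},U_k]$ that contains $T$.

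Let $\varphi$ indicate that $Z$ is measured. Given all other variables, $\varphi=1$ with a known probability $\alpha(I)>0$. In the generalized case-cohort design, $\alpha(I)=p_s$ if $R=\infty$ and $\alpha(I)=p_s+(1-p_s)p_c$ otherwise, where $p_s$ and $p_c$ are the subcohort and case sampling fractions. The full cohort corresponds to $\alpha\equiv1$. The observation and its weight are
$$
O=(I,\varphi,\varphi Z),\qquad w=\varphi/\alpha(I).
$$

We consider the transformation model
$$
F_\theta(t\mid z)=1-\exp\bigl[-G\{\Lambda(t)\exp g(z)\}\bigr],\qquad \theta=(\Lambda,g)\in\Theta=\mathcal M\times\mathcal G. \tag{1}
$$
Here $G$ is continuous and strictly increasing with $G(0)=0$, and each $\Lambda\in\mathcal M$ is positive and strictly increasing on the possible examination dates. The class $\mathcal G$ is arbitrary and may consist of neural networks. Write $P_\theta(I\mid z)=F_\theta(R\mid z)-F_\theta(L\mid z)$, with $F_\theta(0\mid z)=0$ and $F_\theta(\infty\mid z)=1$.

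A *loss* is any real function $\ell(\theta;O)$. Given a set of admissible laws for the schedule, the loss is *proper* if
$$
\mathbb E_\theta\,\ell(\theta;O)\le \mathbb E_\theta\,\ell(\theta';O)\qquad\text{for all }\theta,\theta'\in\Theta \tag{2}
$$
whenever $(Z,U)$ has finite support and the conditional laws of $U$ given $Z$ are admissible. Finite supports make measurability assumptions unnecessary. In estimation, (2) says that the truth minimizes the population criterion. In validation, it says that no model outscores the truth on average.

We now describe finite follow-up schemes, with the covariate held fixed. A *design* is a graph $\Gamma$ on the ordered vertices $0<1<\cdots<m<\infty$ in which every vertex and edge lies on an increasing path from $0$ to $\infty$. The vertices $0$ and $\infty$ are the *terminals*, and the others are the *dates*. An edge $e=(a,b)$, $a<b$, is an observable bracket. The increasing paths $\pi$ from $0$ to $\infty$ are the schedules. Let $\Gamma^*$ be the undirected graph obtained by adding the edge $(0,\infty)$ if it is absent. A graph is *3-connected* if it has at least four vertices and stays connected after any two are deleted.

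A forecast of the distribution function at the dates is a point of
$$
X=\{x\in\mathbb R^m:0<x_1<\cdots<x_m<1\}.
$$
Put $x_0=0$, $x_\infty=1$ and $p_e(x)=x_b-x_a$. A *score* is a family of real functions $s_e$ on $X$, one for each edge. Under schedule $\pi$, the regret of forecasting $y$ when $x$ is true is
$$
D_\pi(x,y)=\sum_{e\in\pi}p_e(x)\{s_e(y)-s_e(x)\}.
$$
The score is *proper* if $D_\pi\ge0$ for every $\pi$. It is *strictly proper* if, in addition, $D_\pi(x,y)=0$ only when $x$ and $y$ agree at the dates of $\pi$. It is *$\epsilon$-proper* if $D_\pi\ge-\epsilon$ for every $\pi$.

A score is *logarithmic* if $s_e=-c\log p_e+\beta_e$ for constants $c\ge0$ and $\beta_e$. Its regret is then $c$ times
$$
\mathrm{KL}_\pi(x,y)=\sum_{e\in\pi}p_e(x)\log\{p_e(x)/p_e(y)\}.
$$

## 3 Theoretical Analysis

We need the classical decomposition of two-terminal networks (Trakhtenbrot, 1958; Di Battista and Tamassia, 1996). Every design with at least two edges arises from a *skeleton* $\Gamma_0$ by replacing each edge $j$ with a smaller network $\Gamma_j$ whose terminals are the ends of $j$. The pieces meet only at skeleton vertices, and one of the following holds.

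- **(P)** The skeleton consists of two or more parallel edges.
- **(S)** The skeleton is a path with two or more edges, and no piece has a vertex that separates its terminals.
- **(R)** The terminals of the skeleton are not adjacent, and $\Gamma_0^*$ is simple and 3-connected.

Each piece is again a design, because each of its inner vertices has an earlier and a later neighbor within the piece. Repeating the decomposition until only single edges remain gives a tree of *nodes* of types P, S and R. The design is *series-parallel* if there is no R node (Duffin, 1965).

For a node $N$ with terminals $a_N<b_N$ and an edge $j=(a,b)$ of its skeleton, define
$$
p_N(x)=x_{b_N}-x_{a_N},\qquad q_{N,j}(x)=(x_b-x_a)/p_N(x).
$$
For an edge $e$ of $N$, let $j_N(e)$ be the skeleton edge whose piece contains $e$. At an S node, $q_N=(q_{N,j})_j$ is a probability vector. An *ordinary proper rule* is a real function $\sigma(q,j)$ of a positive probability vector and a category such that $\sum_jq_j\{\sigma(q',j)-\sigma(q,j)\}\ge0$ for all $q,q'$.

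**Theorem 1.** *Suppose that one of Conditions (C1)–(C3) in the Appendix holds. A loss is proper if and only if, for all $\theta$ and all possible observations,*
$$
\ell(\theta;O)=w\bigl\{-c(Z)\log P_\theta(I\mid Z)+\beta(I,Z)\bigr\}+(1-w)A(\theta,I) \tag{3}
$$
*for some functions $c\ge0$, $\beta$ and $A$.*

**Theorem 2.** *Let $\Gamma$ be any design. Choose constants $\beta_e$, an ordinary proper rule $\sigma_N$ at each S node, and a constant $c_N\ge0$ at each R node. Then*
$$
s_e(x)=\beta_e+\sum_{\substack{N\ni e\\ \text{type S}}}\sigma_N\{q_N(x),j_N(e)\}-\sum_{\substack{N\ni e\\ \text{type R}}}c_N\log q_{N,j_N(e)}(x) \tag{4}
$$
*is proper. Conversely, every proper score equals a score of the form (4) for Lebesgue-almost every $x\in X$.*

**Theorem 3.** *Let $\Gamma$ be a design with at least one date.*

*(i) Every proper score is logarithmic if and only if $\Gamma^*$ is 3-connected.*

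*(ii) A bounded strictly proper score exists if and only if $\Gamma$ is series-parallel.*

**Theorem 4.** *Let $\Gamma^*$ be 3-connected, and let $\mathcal S_\epsilon$ be the set of measurable $\epsilon$-proper scores with values in $[0,1]$.*

*(i) There is $\gamma=\gamma(\Gamma)>0$ such that, for every compact $X_0\subset X$, each $s\in\mathcal S_\epsilon$ satisfies*
$$
\max_e\sup_{x\in X_0}|s_e(x)+c\log p_e(x)-\beta_e|\le C\epsilon^\gamma
$$
*for some real $c$ and $\beta_e$. The constant $C$ depends only on $\Gamma$ and $X_0$.*

*(ii) For every schedule $\pi$ and all $x,y\in X$,*
$$
\lim_{\epsilon\downarrow0}\ \log(1/\epsilon)\sup_{s\in\mathcal S_\epsilon}D_\pi(x,y)=\mathrm{KL}_\pi(x,y).
$$
*The clipped score $s_e=-\log\{\max(p_e,\epsilon)\}/\log(1/\epsilon)$ attains this limit for all $\pi$, $x$ and $y$.*

In Theorem 1, the term $\beta$ does not involve $\theta$. The term $(1-w)A$ has mean zero and is the usual augmentation term of Robins, Rotnitzky and Zhao (1994). Up to the weight $c(Z)$, every proper loss therefore has the same population criterion as the weighted log-likelihood. The three alternative conditions concern a variable number of examinations, a fixed number $k\ge2$ of examinations with variable dates, and fixed dates that may be missed.

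Theorem 2 locates all the freedom in choosing a score. An S node admits an arbitrary proper rule, whereas an R node admits a single constant. Theorem 3 identifies the two extremes. Theorem 4 shows that the conclusion does not depend on exact propriety. A bounded score that is nearly proper is nearly logarithmic, and to first order it cannot penalize any false forecast more than the clipped log-likelihood does.

## 4 Some Examples

We first apply Theorem 3 to several follow-up schemes. In Table 1, $m\ge2$.

**Table 1.** Proper scores for some designs.

| Follow-up scheme | Brackets | Only logarithmic scores? | Bounded strictly proper score? |
|---|---|---|---|
| Current status | $(0,v)$, $(v,\infty)$ | No | Yes |
| Regular visits with dropout | $(v-1,v)$, $(v,\infty)$ | No | Yes |
| Late first visit and dropout | $(0,v)$, $(v-1,v)$, $(v,\infty)$ | Yes | No |
| Any visit may be missed | all pairs | Yes | No |
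| Two visits, each on one of two dates | $\Gamma^*=K_{3,3}$ | Yes | No |

Intermediate cases also occur. Suppose that each date is either mandatory or optional. A maximal run of $r$ optional dates, together with the two vertices that enclose it, forms a complete graph on $r+2$ vertices. This contains an R node exactly when $r\ge2$. Hence a bounded strictly proper score exists if and only if no two optional dates are consecutive. If some date is mandatory, non-logarithmic proper scores exist in either case.

We next show that the hypotheses of Theorem 1 cannot simply be dropped. With a single examination, the weighted Brier score at the examination time is proper. With a known baseline, only the scalar $\gamma=g(z)$ is free at each $z$. Under proportional hazards, $\log P_\gamma(I)$ is concave in $\gamma$, because the extreme value density is log-concave. Its expected derivative therefore changes sign at the true value, and
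$$
-w\int_0^{g(Z)}\omega(\gamma)\,\partial_\gamma\log P_\gamma(I)\,d\gamma
$$
is proper for every continuous $\omega>0$. Thus one free parameter leaves many proper losses, while by Condition (C1) two parameters already force (3).

The reduction to brackets is also essential. Suppose that all examinations up to $R$ are retained, and put $\lambda_k=P_\theta(T\le U_k\mid T>U_{k-1},Z)$. Then
$$
w\sum_{k=1}^K 1\{T>U_{k-1}\}\bigl(1\{T\le U_k\}-\lambda_k\bigr)^2 \tag{5}
$$
is observable. It is proper for every schedule, since each term is a binary Brier score among subjects at risk. This is a discrete analogue of the hazard scores in Dawid and Musio (2014). The earlier negative examinations add nothing to the likelihood, but discarding them removes all alternatives to it.

## 5 An Application

Up to normalization, the integrated Brier score used by Xiao and Long (2025) is
$$
\mathrm{IBS}(\theta)=\int_0^\tau\{P_\theta(T\le t\mid T\in I,Z)-F_\theta(t\mid Z)\}^2\,dt,
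$$
where we take the integration range to be the follow-up period $[0,\tau]$. Theorem 3 shows that no bounded modification of this score is strictly proper on a design with an R node. The next result describes how the score fails for rare events, which are the main reason for case-cohort sampling.

**Theorem 5.** *Let $G$ be continuously differentiable near zero with $G'(0)>0$. Let $\Lambda_0$ be continuous and strictly increasing on $[0,\tau]$ with $\Lambda_0(0)=0$. Fix any law of $(Z,U)$ with $K\ge1$ and $U_K\le\tau$, and any bounded measurable $g_0$ and $g_1$. If the true parameter is $(\rho\Lambda_0,g_0)$, then for all sufficiently small $\rho>0$,*
$$
\mathbb E\,\mathrm{IBS}(\rho\Lambda_0^2,g_1)<\mathbb E\,\mathrm{IBS}(\rho\Lambda_0,g_0).
$$

One may take $g_1=-g_0$. A model with the wrong baseline and every covariate effect reversed then beats the truth. The reason is that, to first order in the event rate, the score does not depend on the fitted covariate effect. It rewards a model for placing failures late within each bracket. This does not show that any reported ranking of methods is wrong, but it does show that a smaller score need not reflect a better estimate of $g$.

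## 6 Concluding Remarks

This paper determined the proper losses for interval-censored data that have been reduced to brackets. Under the usual schemes with variable or missed examinations, the weighted log-likelihood is the only valid criterion. In particular, robust losses such as the density power divergence (Basu et al., 1998) have no proper counterpart for such data. Models should therefore be compared by held-out weighted log-likelihood, clipped if boundedness is required. Alternatively, the negative examinations should be stored so that (5) can be used.

Two limitations suggest further work. First, the results concern losses that are summed over subjects and do not model the examination process. They do not restrict general estimating equations, or criteria that estimate the examination law, as Graf et al. (1999) estimate the censoring law. Second, Theorem 2 uses the representation of intervals as edges. Bivariate interval censoring produces rectangles, and a corresponding classification would need a different combinatorial description.

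## Appendix: Proofs of Theorems

We begin with notation and some elementary facts. A bracket is *finite* if its right end is not $\infty$. For a date $u$, write $\partial_u=\partial/\partial x_u$. Derivatives of nonsmooth functions are taken in the sense of distributions. Deleting a vertex or an edge from a 3-connected graph leaves a 2-connected graph, and any two edges of a 2-connected graph lie on a common cycle.

For a schedule $\pi$, the functions $p_e$, $e\in\pi$, form a basis of the affine functions of the coordinates on $\pi$. Hence the equations
$$
H_\pi=\sum_{e\in\pi}p_es_e,\qquad dH_\pi=\sum_{e\in\pi}s_e\,dp_e \tag{A.1}
$$
determine $(s_e)_{e\in\pi}$ from the value and gradient of $H_\pi$. Suppose that $H_\pi$ is locally Lipschitz and that (A.1) holds almost everywhere. Then the $s_e$ are measurable and locally essentially bounded. Differentiating the first equation and subtracting the second gives
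$$
\sum_{e\in\pi}p_e\,ds_e=0. \tag{A.2}
$$

Call model (1) *$d$-flexible* if, for every $z$ and any $d$ distinct possible dates $t_1,\ldots,t_d$, the set $\{(F_\theta(t_i\mid z))_{i\le d}:\theta\in\Theta\}$ is open and connected in $\mathbb R^d$. Theorem 1 requires any one of the following conditions.

**(C1)** The schedules are nonempty subsets of a set $\mathcal T$ of at least two dates. The point mass at each schedule of one or two dates in $\mathcal T$ is admissible. The model is 2-flexible.

**(C2)** For some $k\ge2$, the schedules form a nonempty open connected subset of $\{0<t_1<\cdots<t_k\}$, and the point mass at each is admissible. The model is $2k$-flexible.

**(C3)** There are $m\ge2$ fixed dates, attended independently. The admissible vectors of attendance probabilities form a nonempty open subset of $(0,1)^m$. The model is $m$-flexible.

The open sets in (C2) and (C3) may be arbitrarily small. If $\mathcal M$ is closed under positive scaling, flexibility does not depend on $\mathcal G$. Weibull baselines are 2-flexible, and an unspecified baseline is $d$-flexible for every $d$. Bernstein polynomials of degree at least $d-1$ with coefficients $0<\phi_0<\phi_1<\cdots$ are $d$-flexible, because evaluation at $d$ dates is a surjective linear map and the coefficient set is open and convex.

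The proofs use Lemmas 1 and 2, which are established at the end.

### Proof of Theorem 1

Since $\mathbb E(w\mid I,Z,U)=1$, a loss of the form (3) is proper by the Gibbs inequality, applied conditionally on $(Z,U)$.

Conversely, let $\ell$ be proper. Let $A(\theta,I)$ be its value when $\varphi=0$, and put
$$
s(\theta;I,z)=\alpha(I)\,\ell\{\theta;(I,1,z)\}+\{1-\alpha(I)\}A(\theta,I).
$$
Then $\ell=ws+(1-w)A$, so $s$ has the same expectation as $\ell$. Take $Z$ degenerate at $z$. It suffices to show that $s=-c\log P_\theta(I\mid z)+\beta(I)$ with a single $c\ge0$. Any bracket other than $(0,\infty)$ determines the constant $c$ in such a representation, because its probability varies with $\theta$.

Under (C1), fix dates $t<t'$. The schedules $\{t\}$, $\{t'\}$ and $\{t,t'\}$ are exactly those of a design with $\Gamma^*=K_4$. Lemma 2 gives the representation on its five brackets. Two pairs of dates that share $t$ also share the bracket $(0,t]$, so all pairs give the same $c$.

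Under (C2), take an open box of admissible schedules whose sides are disjoint intervals. Choose two schedules in the box that differ in every coordinate. Selecting each examination from either of them gives a design with $2^k$ schedules, all admissible. Its graph $\Gamma^*$ is a ring of layers of sizes $1,2,\ldots,2,1$, with consecutive layers completely joined. Deleting two vertices either empties at most one layer or empties the two adjacent terminal layers. Since $k\ge2$, the remainder is connected in both cases. Lemma 2 therefore applies and gives the same $c$ for the two schedules. Any two schedules in the box can be compared in this way with a third. Thus $c$ is locally constant, and hence constant.

Under (C3), let $\Gamma$ be the complete graph on $m+2$ vertices. The probability $\nu_e$ that the schedule contains $e$ is a polynomial in the attendance probabilities. A linear functional that vanishes on all admissible $\nu$ therefore vanishes for all attendance probabilities, including those in $\{0,1\}^m$. So the admissible $\nu$ span the indicators of all schedules, and Lemma 2 applies. ∎

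### Proof of Theorem 2

A schedule that uses an edge of a node $N$ crosses $N$ from $a_N$ to $b_N$. The regret of (4) is therefore a sum over the crossed nodes of $p_N(x)$ times a nonnegative term. This term is the regret of $\sigma_N$ at an S node, and $c_N$ times a Kullback–Leibler divergence at an R node. Thus (4) is proper.

For the converse we work on the convex open set $X_\Gamma=\{x:p_e(x)>0\text{ for all }e\}$, which contains $X$. A *system* on $\Gamma$ is a family of finite concave functions $H_\pi$ on $X_\Gamma$ that satisfy (A.1) almost everywhere, with functions $s_e$ not depending on $\pi$.

*Step 1: a proper score gives a system.* Put
$$
H_\pi(x)=\inf_{y\in X}\sum_{e\in\pi}p_e(x)s_e(y).
$$
This function is concave and depends only on the coordinates on $\pi$. For $x\in X$ the infimum is attained at $y=x$, so (A.1) holds at every point of $X$ where $H_\pi$ is differentiable. The sets $X$ and $X_\Gamma$ have the same projection on the coordinates of $\pi$. Hence $H_\pi$ is finite on $X_\Gamma$, and (A.1) defines functions $s_e^\pi$ of these coordinates almost everywhere on $X_\Gamma$.

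If $e$ lies on both $\pi$ and $\pi'$, then $s^\pi_e=s^{\pi'}_e$ almost everywhere on $X$. This common function has zero derivative in each coordinate not shared by $\pi$ and $\pi'$. As $X$ is convex, it is almost everywhere a function of the shared coordinates. By equality of the projections, both $s_e^\pi$ and $s_e^{\pi'}$ equal that function almost everywhere on $X_\Gamma$. So $(H_\pi)$ is a system.

*Step 2: the form of a system.* We show by induction on the number of edges that every system satisfies
$$
H_\pi=\sum_{e\in\pi}\beta_ep_e+\sum_{N\text{ crossed by }\pi}p_N\,\eta_N\bigl\{(q_{N,j})_{j\text{ used by }\pi}\bigr\}. \tag{A.3}
$$
Here $\eta_N=0$ at a P node, $\eta_N$ is concave at an S node, and $\eta_N(q)=-c_N\sum_j q_j\log q_j$ with $c_N\ge0$ at an R node.

For a single edge there is nothing to prove. In case (P), the system splits into one system for each piece, and the induction hypothesis applies.

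In cases (S) and (R), let $y$ collect the coordinates of the skeleton, and put $q_j=p_j(y)$. For an inner vertex $v$ of the piece $j=(a,b)$, put $\xi_{j,v}=(x_v-x_a)/q_j$. The map $x\mapsto(y,\xi_1,\xi_2,\ldots)$ is a diffeomorphism from $X_\Gamma$ onto $X_{\Gamma_0}\times\prod_jX_{\Gamma_j}$, and $p_e(x)=q_jp_e(\xi_j)$ for $e\in\Gamma_j$. A schedule $\pi$ consists of a schedule $\pi_0$ of the skeleton and a schedule $\pi_j$ of each piece $j\in\pi_0$.

Let $e\in\Gamma_i$, and let $u$ be an inner vertex of another piece $\Gamma_j$. There is an undirected simple path from $0$ to $\infty$ that contains $e$ and avoids $u$. In case (S), this holds because $u$ does not separate the terminals of $\Gamma_j$. In case (R), the graph $\Gamma_0^*$ without the edge $j$ has a cycle through $i$ and $(0,\infty)$. We remove $(0,\infty)$ and expand the other edges into paths of the pieces. By (A.2) and Lemma 1(i), $\partial_us_e=0$. Therefore $s_e=s_e(y,\xi_i)$.

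Define
$$
\bar s_{j,\pi_j}(y,\xi_j)=\sum_{e\in\pi_j}p_e(\xi_j)s_e(y,\xi_j).
$$
The $y$-components of (A.2) read
$$
\sum_{j\in\pi_0}q_j\,d_y\bar s_{j,\pi_j}=0.
$$
Only the $j$th term involves $(\xi_j,\pi_j)$, so $d_y\bar s_{j,\pi_j}$ depends on neither. For one choice of $\pi_j$, let $\sigma_j(y)$ be the average of $\bar s_{j,\pi_j}$ over $\xi_j$ against a smooth compactly supported density. Then, for every $\pi_j$,
$$
\bar s_{j,\pi_j}(y,\xi_j)=\sigma_j(y)+H^j_{\pi_j}(\xi_j)
$$
almost everywhere, for some function $H^j_{\pi_j}$. It follows that $\sum_{j\in\pi_0}q_j\,d\sigma_j=0$ and
$$
H_\pi=\sum_{j\in\pi_0}q_j\sigma_j(y)+\sum_{j\in\pi_0}q_jH^j_{\pi_j}(\xi_j). \tag{A.4}
$$

The point $x$ is affine in $y$ for fixed $\xi$, and affine in each $\xi_j$ for fixed $y$. By Fubini's theorem, the first sum in (A.4) and each $H^j_{\pi_j}$ agree almost everywhere with concave functions. With these versions, (A.4) holds everywhere by continuity.

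The $\xi_j$-components of (A.1) give $dH^j_{\pi_j}=\sum_{e\in\pi_j}s_e(y,\xi_j)\,dp_e(\xi_j)$. Also $\sum_{e\in\pi_j}p_e(\xi_j)=1$. For almost any fixed $y$, the functions $s_e(y,\cdot)-\sigma_j(y)$ therefore make $(H^j_{\pi_j})$ a system on $\Gamma_j$, to which the induction hypothesis applies.

In case (S), the first sum in (A.4) is the required concave function $\eta_N$. In case (R), Lemma 1(ii) applied to the skeleton gives $\sigma_j=-c\log q_j+\beta_j$, and concavity gives $c\ge0$. The constants $\beta_j$ are absorbed into the $\beta_e$. This proves (A.3).

*Step 3: recovering the score.* At an S node, choose for each $q$ a supporting affine function of $\eta_N$ at $q$, and write it as $q'\mapsto\sum_jq'_j\sigma_N(q,j)$. Then $\sigma_N$ is an ordinary proper rule. The resulting score (4) is proper and has the same functions $H_\pi$ as the given score. By (A.1), the two scores agree wherever all $H_\pi$ are differentiable, hence almost everywhere. ∎

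### Proof of Theorem 3

(i) If $\Gamma^*$ is 3-connected, apply Lemma 2 with $\Theta=X$. Suppose that it is not. If $m=1$, the binary Brier score is proper and not logarithmic.

If $m\ge2$, some pair of vertices $a<b$ disconnects $\Gamma^*$. Since $0$ and $\infty$ are adjacent, one of the resulting components contains neither. Let $E$ be the set of edges that meet this component. Each vertex of the component has an earlier and a later neighbor, so a schedule that uses $E$ enters it at $a$ and leaves it at $b$. Hence
$$
s_e=-1\{e\in E\}\log\{p_e/(x_b-x_a)\}
$$
is proper. It is nonconstant on $E$. A vertex of another component lies on an edge outside $E$ other than $(0,\infty)$, and there the score is constant. So the score is not logarithmic.

(ii) If there is no R node, use the multicategory Brier score at every S node in (4). The result is bounded. Zero regret under $\pi$ forces $q_N(x)=q_N(y)$ at all crossed nodes. Since $p_e=\prod_{N\ni e}q_{N,j_N(e)}$, the score is strictly proper.

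Now let $N$ be an R node, $\pi$ a schedule that crosses it, and $s$ a proper score. Vary the probabilities $q=(q_{N,j})$ of the skeleton edges used by $\pi$, of which there are at least two. Hold fixed the probabilities of the edges of $\pi$ outside $N$ and the conditional probabilities within each piece. Then $(p_e)_{e\in\pi}$ is affine in $q$. By (A.3), $H_\pi$ equals $-c_Np_N\sum_jq_j\log q_j$ plus an affine function of $q$.

If $s$ is bounded, then $H_\pi$ is Lipschitz, which forces $c_N=0$. In that case $H_\pi$ is affine on a segment. Its supporting function at the midpoint agrees with it along the segment, so $s$ is not strictly proper. ∎

### Proof of Theorem 4

Choose convex open sets $\Omega$ and $\Omega'$ with $X_0\subset\Omega$, $\overline\Omega\subset\Omega'$ and $\overline{\Omega'}\subset X$. Fix $x^0\in\Omega$ and a smooth density $\psi_0$ with compact support in $\Omega$. Let $s\in\mathcal S_\epsilon$. We may assume that $\epsilon$ is small. Constants below depend only on $\Gamma$ and these choices.

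*Step 1: approximate stationarity at every event rate.* For $\epsilon\le\delta\le1$, put
$$
\kappa=(\epsilon/\delta)^{1/2},\qquad \tilde p_e(x)=p_e(\delta x)/\delta,\qquad \tilde s_e(x)=s_e(\delta x)-s_e(\delta x^0).
$$
Thus $\tilde p_e=x_b-x_a$ with $x_\infty=1/\delta$, and
$$
\sum_{e\in\pi}\tilde p_e(x)\{\tilde s_e(y)-\tilde s_e(x)\}\ge-\kappa^2. \tag{A.5}
$$
Clearly $|\tilde s_e|\le1$. If $\pi$ ends with $e=(a,\infty)$, its other brackets have total probability at most $\delta$ under $\delta x$. Hence $(1-\delta x_a)\{\tilde s_e(y)-\tilde s_e(x)\}\ge-2\delta$, and $|\tilde s_e|\le C\delta$ on $\Omega'$. For every edge we conclude that $|\tilde p_e(x)\tilde s_e(y)|\le C$ for $x,y\in\Omega'$.

Let $\psi\ge0$ be smooth and supported in a fixed compact subset of $\Omega'$. In (A.5), let $y$ be $x$ shifted by $\pm h$ in coordinate $u$, and integrate against $\psi$. Moving the shift onto $\psi\tilde p_e$ and expanding to second order gives
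$$
\pm h\Bigl\langle\sum_{e\in\pi}\tilde p_e\partial_u\tilde s_e,\psi\Bigr\rangle\ge-C(\kappa^2+h^2)\|\psi\|_{C^2}.
$$
Take $h$ to be a small fixed multiple of $\kappa$. The pairing is then at most $C\kappa\|\psi\|_{C^2}$ in absolute value. This bound extends to signed test functions on $\Omega$ by adding and subtracting $\|\psi\|_\infty$ times a fixed cutoff that equals one on $\Omega$.

Now use Lemma 1 with $M=1/\delta$. The coefficients in its congruences, and their derivatives, are bounded on $\Omega$ uniformly in $M\ge1$. Each of the finitely many relations $f\equiv0$ used below therefore implies
$$
|\langle f,\psi\rangle|\le C\kappa\|\psi\|_{C^{n_0}}\qquad\text{for all test functions $\psi$ on }\Omega, \tag{A.6}
$$
where $n_0$ depends only on $\Gamma$.

*Step 2: proof of (i).* Take $\delta=1$, and call $f$ *negligible* if it satisfies (A.6). We use Bogovskiĭ's theorem (Galdi, 2011, Section III.3), combined with the Sobolev embedding, in the following form. On a bounded convex open set, a test function $\psi$ with zero integral is the divergence of a field of test functions with $C^{n_0}$ norm at most $C\|\psi\|_{C^{n_0}}$. Consequently, if all $\partial_uf$ are negligible, so is $f-\langle f,\psi_0\rangle$.

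Let $\mathsf c$ be the distribution in Lemma 1(ii), and put $c=\langle\mathsf c,\psi_0\rangle$. Since $s$ is bounded, $|c|\le C$. The preceding fact shows that $\mathsf c-c$ is negligible, and hence so is each $\partial_u(s_e+c\log p_e)$. Applying it again, we find constants $\beta_e$ such that $s_e-l_e$ is negligible, where $l_e=-c\log p_e+\beta_e$.

Test against a mollifier of radius $h=\epsilon^{1/\{2(n_0+m+1)\}}$, whose $C^{n_0}$ norm is $O(h^{-n_0-m})$. The local average of $s_e$ around $y$ is then $l_e(y)+O(h)$, uniformly for $y$ in a neighborhood of $X_0$.

Fix $x\in X_0$ and $\pi$, and consider the affine function
$$
\Delta(y)=\sum_{e\in\pi}p_e(y)\{s_e(x)-l_e(x)\}.
$$
Averaging $D_\pi(x,y')\ge-\epsilon$ over $y'$ around $x$ gives $\Delta(x)\le Ch$. Averaging $D_\pi(y',x)\ge-\epsilon$ over $y'$ around $y$ gives
$$
\Delta(y)\ge-Ch-c\,\mathrm{KL}_\pi(y,x)\ge-Ch-C|y-x|^2.
$$
Using all $y$ with $|y-x|\le\sqrt h$, we obtain $|\Delta(x)|\le Ch$ and $|\nabla\Delta|\le C\sqrt h$. The coefficients of $\Delta$ in the basis $(p_e)_{e\in\pi}$ are therefore $O(\sqrt h)$. This proves (i).

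*Step 3: proof of (ii).* Fix a finite bracket $e$, and let $\mathcal E=\sum_ux_u\partial_u$. Since $\mathcal E\tilde p_e=\tilde p_e$, Lemma 1(ii) gives, for each $\delta$ and the corresponding $\mathsf c$,
$$
\mathcal E\tilde s_e\equiv-\mathsf c,\qquad \mathcal E^2\tilde s_e\equiv0.
$$
The function $\mu(t)=\int s_e\{\exp(-t)x\}\psi_0(x)\,dx$ takes values in $[0,1]$ and is smooth, as a change of variables shows. With $\delta=\exp(-t)$, its derivatives are $\mu'(t)=-\langle\mathcal E\tilde s_e,\psi_0\rangle$ and $\mu''(t)=\langle\mathcal E^2\tilde s_e,\psi_0\rangle$. By (A.6),
$$
\mu'(0)=c+O(\sqrt\epsilon),\qquad |\mu''(t)|\le C\sqrt\epsilon\exp(t/2)\quad\text{for }0\le t\le\log(1/\epsilon).
$$
Integrating twice gives $ct\le1+C\sqrt\epsilon\exp(t/2)$. The choice $t=\log(1/\epsilon)-2\log\log(1/\epsilon)$ yields
$$
c\le\{1+o(1)\}/\log(1/\epsilon),
$$
uniformly over $\mathcal S_\epsilon$. By (i) with $X_0=\{x,y\}$, we have $D_\pi(x,y)=c\,\mathrm{KL}_\pi(x,y)+O(\epsilon^\gamma)$. This proves the upper bound.

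For the clipped score, the inequality $\log v\ge1-1/v$ gives, for all $x,y\in X$,
$$
\log(1/\epsilon)D_\pi(x,y)\ge\sum_{e\in\pi}p_e(x)\log\frac{p_e(x)}{p_e(y)+\epsilon}\ge-(m+1)\epsilon.
$$
So it belongs to $\mathcal S_\epsilon$ once $\log(1/\epsilon)\ge m+1$. For fixed $x,y$ and small $\epsilon$ no clipping occurs, and its regret is exactly $\mathrm{KL}_\pi(x,y)/\log(1/\epsilon)$. ∎

### Proof of Theorem 5

Let $(\Lambda,g)$ be either $(\Lambda_0,g_0)$ or $(\Lambda_0^2,g_1)$. By the mean value theorem, as $\rho\to0$,
$$
P_{(\rho\Lambda,g)}\{(a,b]\mid z\}=\rho\,G'(0)\exp\{g(z)\}\{\Lambda(b)-\Lambda(a)\}\{1+o(1)\},
$$
uniformly in $z$ and $0\le a<b\le\tau$. For a right-censored subject, the score is therefore $O(\rho^2)$. For a finite bracket $(a,b]$, it converges uniformly to
$$
B_\Lambda(a,b)=\tau-b+\int_a^b\left\{\frac{\Lambda(t)-\Lambda(a)}{\Lambda(b)-\Lambda(a)}\right\}^2dt.
$$
It follows that
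$$
\rho^{-1}\mathbb E\,\mathrm{IBS}(\rho\Lambda,g)\to G'(0)\,\mathbb E\Bigl[\exp\{g_0(Z)\}\sum_{k=1}^K\{\Lambda_0(U_k)-\Lambda_0(U_{k-1})\}B_\Lambda(U_{k-1},U_k)\Bigr].
$$
The limit does not involve $g$. Replacing $\Lambda=\Lambda_0$ by $\Lambda_0^2$ multiplies the fraction in $B_\Lambda$ by $\{\Lambda_0(t)+\Lambda_0(a)\}/\{\Lambda_0(b)+\Lambda_0(a)\}$, which is less than one for $a<t<b$. So the limit strictly decreases. ∎

### Auxiliary lemmas

The first lemma is formulated to serve both exact and approximate propriety. Let $x_0=0$, and let $x_\infty=M\ge1$ be a constant. Let $s_e$ be distributions on an open set on which all $p_e=x_b-x_a$ are positive, and put
$$
r_{\pi,u}=\sum_{e\in\pi}p_e\partial_us_e.
$$
Write $f\equiv f'$ if $f-f'$ is a finite linear combination of the $r_{\pi,u}$ and their derivatives, with coefficients that are polynomials in $x$, in $1/M$, and in $1/p_e$ for finite brackets $e$. The expression must not depend on $s$ or otherwise on $M$. This relation is preserved by differentiation and by multiplication by such polynomials. Under (A.2), it is equality.

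**Lemma 1.** *(i) If an undirected simple path from $0$ to $\infty$ in $\Gamma$ contains $e$ and avoids the date $u$, then $\partial_us_e\equiv0$.*

*(ii) If $\Gamma^*$ is 3-connected, there is a distribution $\mathsf c$, equal to $\pm p_f\partial_vs_f$ for a fixed finite bracket $f$ and date $v$, such that for all $e$ and $u$,*
$$
\partial_u\mathsf c\equiv0,\qquad p_e\partial_us_e\equiv-\mathsf c\,\partial_up_e.
$$
*In particular, if (A.2) holds for all $\pi$ on a connected open set, then $s_e=-c\log p_e+\beta_e$ there for constants $c$ and $\beta_e$.*

*Proof.* Let $W$ be a cycle of $\Gamma$ or an undirected simple path from $0$ to $\infty$, with a direction of travel. Put $\chi_f=1$ or $-1$ according as $W$ traverses $f$ forward or backward in time, and $\chi_f=0$ off $W$. Then $\chi$ is a flow, meaning that inflow equals outflow at every date.

The sum of the indicators of all schedules is a flow that is positive on every edge. Adding a large multiple of it to $\chi$ gives a nonnegative flow. As $\Gamma$ has no directed cycle, this flow is a nonnegative combination of schedules. Thus $\chi$ is a linear combination of schedules, and
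$$
r_{W,u}:=\sum_f\chi_fp_f\partial_us_f\equiv0.
$$
Note that $\chi_fp_f=x_{v'}-x_v$ when $W$ traverses $f$ from $v$ to $v'$.

(i) Let $W$ be the given path. Suppose that it enters a date $t$ by the edge $f$ and leaves by $f'$. No bracket probability on $W$ involves $x_u$, so
$$
\partial_us_f-\partial_us_{f'}=\partial_tr_{W,u}-\partial_ur_{W,t}\equiv0.
$$
Hence $\partial_us_f\equiv\partial_us_e$ for every $f$ on $W$. Since $\sum_f\chi_fp_f/M=1$, we obtain $\partial_us_e\equiv r_{W,u}/M\equiv0$.

(ii) Suppose that the date $u$ is not an end of $e$. If $e\ne(0,\infty)$, the 2-connected graph $\Gamma^*-u$ has a cycle through $e$ and $(0,\infty)$, so (i) applies. If $e=(0,\infty)$, it applies directly. Thus
$$
\partial_us_e\equiv0\qquad\text{whenever $u$ is not an end of }e. \tag{A.7}
$$

For a finite bracket $e$ with the date $u$ as an end, put $\mathsf c_{e,u}=-(\partial_up_e)\,p_e\partial_us_e$, where $\partial_up_e=\pm1$. Two finite brackets $e$ and $f$ at $u$ lie on a cycle $W$ of the 2-connected graph $\Gamma^*-\infty$. Orient $W$ to enter $u$ by $e$. Then $\chi_e=\partial_up_e$ and $\chi_f=-\partial_up_f$, and (A.7) gives
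$$
0\equiv r_{W,u}\equiv\mathsf c_{f,u}-\mathsf c_{e,u}.
$$
Let $\mathsf c_u$ denote any one of these congruent distributions.

Let $t\ne u$ be another date. Since $u$ has at least three neighbors, some bracket $e$ at $u$ has its other end outside $\{t,\infty\}$. Then $p_e$ does not involve $x_t$, and (A.7) gives
$$
\partial_t\mathsf c_u\equiv-(\partial_up_e)\,p_e\,\partial_u\partial_ts_e\equiv0. \tag{A.8}
$$

If $e=(u,t)$ joins two dates, then $\partial_us_e\equiv\mathsf c_u/p_e$ and $\partial_ts_e\equiv-\mathsf c_t/p_e$. Differentiating and using (A.8),
$$
-\mathsf c_u/p_e^2\equiv\partial_t\partial_us_e\equiv-\mathsf c_t/p_e^2.
$$
So $\mathsf c_u\equiv\mathsf c_t$. The dates induce a connected graph with at least two vertices. Hence all $\mathsf c_u$ are congruent to $\mathsf c=\mathsf c_1$, and (A.8) gives $\partial_t\mathsf c\equiv0$ for every $t$. Together with (A.7), this proves the assertion for finite brackets.

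If $e$ is not finite, take a schedule $\pi$ that ends with $e$. Then
$$
p_e\partial_us_e\equiv-\sum_{f\in\pi\setminus\{e\}}p_f\partial_us_f\equiv\mathsf c\sum_{f\in\pi\setminus\{e\}}\partial_up_f=-\mathsf c\,\partial_up_e.
$$
The last assertion follows because a distribution with zero gradient on a connected open set is constant. ∎

**Lemma 2.** *Let $\Gamma^*$ be 3-connected. Let $\Theta$ be any set, and let $\theta\mapsto x(\theta)\in X$ have an open connected image $\Omega$. Let $\mathcal V$ be a set of convex combinations of schedule indicators whose linear span contains every schedule indicator. Suppose that real functions $s_e$ on $\Theta$ satisfy*
$$
\sum_e\nu_e\,p_e\{x(\theta)\}\{s_e(\theta')-s_e(\theta)\}\ge0\qquad\text{for all }\theta,\theta'\in\Theta\text{ and }\nu\in\mathcal V.
$$
*Then $s_e(\theta)=-c\log p_e\{x(\theta)\}+\beta_e$ for all $e$ and $\theta$, with constants $c\ge0$ and $\beta_e$.*

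*Proof.* Choose a finite basis $\nu^1,\nu^2,\ldots$ of the span from $\mathcal V$, and define
$$
H^i(x)=\inf_{\theta}\sum_e\nu_e^i\,p_e(x)s_e(\theta).
$$
This function is concave, and at $x=x(\theta)$ the infimum is attained at $\theta$. Hence $H^i$ is finite and locally Lipschitz on $\Omega$, and $\sum_e\nu^i_ep_e(\cdot)s_e(\theta)$ supports it at $x(\theta)$.

Write the indicator of a schedule $\pi$ as $\sum_ia_i\nu^i$, and put $H_\pi=\sum_ia_iH^i$. If all $H^i$ are differentiable at $x(\theta)$, then (A.1) holds there with the values $s_e(\theta)$. For almost every $x\in\Omega$, these values are thus the same for all $\theta$ with $x(\theta)=x$. As functions of $x$, they satisfy (A.2). By Lemma 1(ii), they equal $-c\log p_e+\beta_e$ almost everywhere.

Consequently
$$
H^i=\sum_e\nu_e^i\,p_e(-c\log p_e+\beta_e)
$$
almost everywhere, and then everywhere on $\Omega$ by continuity. Each $H^i$ is therefore smooth, so (A.1) holds for every $\theta$ and gives the stated formula with no exceptional set. Concavity of the $H^i$ gives $c\ge0$. ∎
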